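# p-resistances Have No Fast Surrogate: Lower Bounds for Classification and Sketching in p-Electric Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labeling a graph by effective $p$-resistance appears to require an optimization for every vertex. Bridle and Zhu showed that a single $p$-voltage computation is not a substitute. We prove that, under the Strong Exponential Time Hypothesis, there is no fast substitute at all: for rational $p\ne2$, the labels require essentially quadratic time. We also prove unconditionally that for $1<p<2$ the $p$-resistances between two sets of $k$ vertices can encode an arbitrary $k\times k$ table with relative gap $1/\mathrm{polylog}\,k$, and that this is optimal up to the power of the logarithm. For $p>2$ we obtain a gap of $k^{-o(1)}$. Consequently, vertex sketches of size $\mathrm{poly}(\log n,1/\varepsilon)$ exist for exactly one exponent in $(1,\infty)$, namely $p=2$.

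## 1. INTRODUCTION

One way to label a similarity graph is to regard it as a circuit and give each vertex the class of the labeled vertex nearest to it in effective resistance. On large samples in high dimension, ordinary resistance loses its information about the data. Alamgir and von Luxburg [1] showed that $p$-resistance retains this information when $p$ is sufficiently close to 1.

The price is computation. For $p=2$, linearity provides two shortcuts. The voltages of a single current between two labeled vertices tell every vertex which of the two is nearer [1]. Also, Spielman and Srivastava [3] attach $O(\varepsilon^{-2}\log n)$ numbers to each vertex, from which any resistance can be read to relative error $\varepsilon$.

The first shortcut was conjectured in [1] to hold for all $p$, and Bridle and Zhu [2] gave a counterexample. (The conjecture is stated as a theorem in [5]. That statement conflicts with [2], and we do not use it.) Their example leaves open whether some other fast procedure produces the labels. Kalman and Krauthgamer [4] raised the problem of extending the second shortcut to other $p$. Saito and Herbster [5] approximate $p$-resistances within a factor that depends on the graph, and [7] studies the related problem of computing $\ell_p$ sensitivities. Known obstructions concern replacing a network by a smaller network [4, 8]. They do not restrict general algorithms or sketches.

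We show that neither shortcut has a nonlinear counterpart. There are three main results.

First, with two labeled vertices, classification by $p$-resistance on $m$ edges requires time $m^{2-o(1)}$ under the Strong Exponential Time Hypothesis (Theorem 3.2). Solving two flow problems per vertex with the algorithm of [6] matches this bound.

Second, $p$-resistances can follow an arbitrary pattern with a large gap (Theorem 3.6). For $p<2$, the range advocated in [1, 2], sketches therefore need $n^{1/2-\gamma}$ bits per vertex already at accuracy $1/\mathrm{polylog}\,n$, for any fixed $\gamma>0$. With many labeled vertices, the quadratic time bound holds at this accuracy too.

Third, for $p<2$ that gap is essentially the largest possible (Theorem 3.9). The gap with which all $k\times k$ patterns can be realized is as follows.

| Exponent | Largest gap |
|---|---|
| $1<p<2$ | $(\log k)^{-\Theta(1)}$ |
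| $p=2$ | $O(k^{-1/2})$ |
| $2<p<\infty$ | between $\exp(-O(\log^{2/3}k))$ and $(\log k)^{-\Omega(1)}$ |

Several ingredients are borrowed. Our switch imitates the diode bridge of analog electronics. Running a reversible program from all its initial states at once comes from catalytic computation [10, 11, 12], and our table lookup uses polynomial interpolation along lines [13]. The counting argument for sketches follows [14]. The upper bound uses the logarithmic Caccioppoli inequality of nonlinear potential theory [15].

## 2. BACKGROUND

Fix $1<p<\infty$, and put $q=p/(p-1)$ and $\varphi(t)=\operatorname{sgn}(t)|t|^{q-1}$. In a connected graph with edge resistances $r_e>0$,

$$R_p(s,t)=\min\Big\{\sum_e r_e|i_e|^p:\ i\text{ is a unit flow from }s\text{ to }t\Big\}.$$

This is a metric [4, Theorem 1.8]. We call $w_e=r_e^{1-q}$ the *conductance* of $e$. The *energy* of a function $f$ on the vertices is $\sum_{e=xy}w_e|f(x)-f(y)|^q$. The least energy subject to $f(s)-f(t)=1$ is [1]

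$$C_p(s,t)=R_p(s,t)^{1-q}. \tag{1}$$

When some values of $f$ are prescribed, the minimizer is the *$p$-voltage*. It is characterized by Kirchhoff's law for the currents $w_e\varphi(f(x)-f(y))$ at the remaining vertices.

We use three elementary facts. The first is the *comparison principle*: if all prescribed values change by amounts in an interval, then so do all voltages. Indeed, the difference of two solutions satisfies a linear Kirchhoff law with positive conductances. The second is the standard inequality

$$|y+z|^q-|y|^q-q\varphi(y)z\ \ge\ c\,(|y|+|z|)^{q-2}z^2. \tag{2}$$

For the third, let $H^*(h)$ be the least energy of a network $H$ with prescribed values $h$. It is homogeneous of degree $q$ and is unchanged by adding a constant to $h$. If $H$ has total conductance $W$ and $|h|,|h'|\le M$, the comparison principle gives

$$|H^*(h)-H^*(h')|\le CWM^{q-1}\|h-h'\|_\infty. \tag{3}$$

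Positive constants $c,C$ may change from line to line. They depend only on $p$ and, where it appears, on $\gamma\in(0,1)$. We write $a\pm\delta$ for a number within $\delta$ of $a$.

Our time bounds assume the Strong Exponential Time Hypothesis (SETH), through the following consequence due to Williams [9]. For no $\gamma>0$ is there an $O(N^{2-\gamma})$ time algorithm for *Orthogonal Vectors*: given $X,Y\subset\{0,1\}^d$ of size $N$, with $d=\lceil\log^2N\rceil$, decide whether some $x\in X$ and $y\in Y$ have $\sum_i x_iy_i=0$.

In algorithmic statements $p$ is rational. Rounding all resistances by a factor $1\pm\eta$ changes $R_p$ by a factor $1\pm\eta$, so $O(\log m)$ bits per resistance will suffice.

## 3. THEORETICAL RESULTS

An edge with voltage drop $V$ conducts a small additional signal in proportion to $|V|^{q-2}$. When $p\ne2$, one current can therefore control another. All our constructions use this effect.

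### 3.1 Ruling Out Every Fast Surrogate

#### 3.1.1 Networks Can Run Programs

A *program* of length $\ell$ on inputs $x\in\{0,1\}^d$ has a finite state set $\Omega$ and two functions $\alpha,\beta:\Omega\to\{0,1\}$. Step $t$ reads a specified bit $x_{i_t}$ and, if its value is $e$, applies a permutation $\pi_{t,e}$ of $\Omega$. The two permutations may coincide. With $\pi_x$ the composition of all steps, the *value* of the program is

$$P(x)=\frac1{|\Omega|}\,\#\{z\in\Omega:\alpha(z)\ne\beta(\pi_xz)\}.$$

The input is presented at $4d+3$ vertices called *ports*. A *port pattern* $\xi(x)$ is specified by three numbers $\xi_{\rm on},\xi_{\rm off},\xi_0\in(0,1]$. For $i\le d$ and $e\in\{0,1\}$, the ports $(i,e,\pm)$ have values $\pm\xi_{\rm on}$ if $x_i=e$, and $\pm\xi_{\rm off}$ otherwise. Three constant ports have values $0,\xi_0,-\xi_0$.

**LEMMA 3.1.** *Let $p\neq2$ and $0<\delta<1/2$. For every program there are a port pattern $\xi$ and a network $H$, with $O(\ell|\Omega|)$ edges and total conductance $O(\ell)$, such that*

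$$H^*(\xi(x))=A+B\,(P(x)\pm\delta)\qquad\text{for all }x.$$

*Here $A\ge0$, $B\ge(\delta/\ell)^C$, and all conductances are at least $(\delta/\ell)^C/|\Omega|$. The numbers $A,B,\xi_{\rm on},\xi_{\rm off},\xi_0$ depend only on $p,\ell,\delta$.*

PROOF. Let $\theta,\tau>0$ be small. A *switch* between two vertices, with control $(i,e)$, has two private vertices $\zeta^+,\zeta^-$. Each is joined to both ends of the switch with conductance 1. In addition, $\zeta^\pm$ is joined to the port $(i,e,\pm)$ with conductance $2\theta^{q-1}$.

Take layers $\Omega\times\{0,\dots,\ell\}$. For all $z,t,e$, put a switch with control $(i_t,e)$ between $(z,t-1)$ and $(\pi_{t,e}z,t)$. Give the constant ports the values $0,\pm\tau$. Identify $(z,0)$ with the port of value $\tau\alpha(z)$, and $(z,\ell)$ with the port of value $\tau\beta(z)$. Finally, divide all conductances by $|\Omega|$.

Hold the ports $(i,e,\pm)$ at $\pm(1+1/\theta)V$, where $V=1$ if $x_i=e$ ("on") and $V=\theta^{1/(q-2)}$ otherwise ("off").

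If $\tau=0$, the voltage is $0$ on all layers and $\pm V$ at $\zeta^\pm$. Indeed, $\zeta^+$ receives current $2\theta^{q-1}(V/\theta)^{q-1}=2V^{q-1}$ and passes it on, and the currents from $\zeta^+$ and $\zeta^-$ cancel at each end. The energy $A$ of this state is independent of $x$, since each step has one on switch and one off switch per state.

For $\tau>0$, every voltage changes by an amount in $[0,\tau]$. Expand the energy in such changes. The linear term vanishes by the cancellations above. All edge drops in the state $\tau=0$ lie in $[\theta^C,\theta^{-C}]$, so for small $\tau$ the cubic remainder is $O(\ell\theta^{-C}\tau^3)$.

The quadratic term is $q(q-1)/(2|\Omega|)$ times the energy of a linear network, whose minimizer also takes values in $[0,\tau]$. In that network, the four inner edges of a switch have conductance $V^{q-2}$ and its control edges have conductance $2\theta V^{q-2}$. Deleting all control edges and all off switches changes the minimum of the quadratic term by $O(\ell\theta\tau^2)$.

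What remains is one chain of $\ell$ switches for each initial state $z$, each switch having effective conductance 1. The ends of the chain are at $\tau\alpha(z)$ and $\tau\beta(\pi_xz)$. Hence the least energy is

$$A+\frac{q(q-1)\tau^2}{2\ell}\Big(P(x)+O(\ell^2\theta+\ell^2\theta^{-C}\tau)\Big).$$

Choose $\theta$, and then $\tau$, to be sufficiently high powers of $\delta/\ell$. Rescale the port values into $[-1,1]$. $\square$

#### 3.1.2 Two Labels Require Quadratic Time

We attach $H$ to another network after multiplying its conductances by a small $\omega$. Lemma A.1 in the appendix shows that this adds $\omega H^*$ to the energy, up to a smaller error.

**THEOREM 3.2.** *Let $p>1$ be rational, $p\ne2$, and assume SETH. There is $C=C(p)$ such that the following problem has no $O(m^{2-\gamma})$ time algorithm for any $\gamma>0$. Given a graph with $m$ edges, resistances in $[m^{-C},m^C]$, and vertices $s,t$, decide whether $R_p(s,u)<R_p(u,t)$ for every $u$ satisfying*

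$$|R_p(s,u)-R_p(u,t)|\ge m^{-C}R_p(s,u).$$

PROOF. Let $X,Y$ be an instance of Orthogonal Vectors. Form $2N+1$ items: two copies of each $y\in Y$, and a dummy. A state is an item together with a counter modulo $d+2$. The input is $(x,b)\in\{0,1\}^{d+1}$.

On a copy of $y$, the program adds $x_1y_1,\dots,x_dy_d$ and $b$ to the counter. On the dummy, it adds $1-b$. Let $\alpha=\beta$ indicate that the counter is zero. Then

$$P(x,b)=\frac2{d+2}\Big(1-\frac{\nu(x,b)}{2N+1}\Big),\qquad \nu(x,0)=2\,\#\{y\in Y:y\perp x\},\qquad \nu(x,1)=1.$$

Thus $P(x,0)<P(x,1)$ exactly when $x$ has an orthogonal partner. The two values always differ by at least $10\delta$, where $\delta=1/(5(d+2)(2N+1))$. Apply Lemma 3.1 with this $\delta$.

Set $(\lambda_j,\mu_j)=(0,\varphi(\xi_j))$ for the four ports $j$ belonging to the bit $b$, and $(\lambda_j,\mu_j)=(\varphi(\xi_j),0)$ for the others. Then $\lambda$ depends only on $x$, $\mu$ depends only on $b$, and both sum to zero.

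Add vertices $o$, $v_0=s$, $v_1=t$, and $u_x$ for $x\in X$. For a large $V$, join each port $j$ to $o$, to $u_x$ and to $v_b$ with respective conductances

$$1,\qquad V^{1-q}(2+\lambda_j(x)),\qquad V^{1-q}(2-\mu_j(b)).$$

Hold $u_x$ at $V$ and $v_b$ at $-V$. First keep only the edges at $o,u_x,v_b$. The energy $E_1=O(dV)$ is independent of $(x,b)$, because these networks are isomorphic. Kirchhoff's law at $j$ reads

$$\varphi(f_j-f_o)=(2+\lambda_j)\varphi(1-f_j/V)-(2-\mu_j)\varphi(1+f_j/V).$$

The right side is bounded, so $f_j=f_o+O(1)$. Averaging over $j$ and using Kirchhoff's law at $o$ gives $\varphi(1-f_o/V)-\varphi(1+f_o/V)=O(V^{-c})$. Hence $f_o/V=O(V^{-c})$, and therefore $f_j-f_o=\xi_j(x,b)+O(V^{-c})$.

Now attach $\omega H$. The ports are joined through $o$ by unit conductances with bounded drops, so Lemma A.1 applies with $\Lambda=O(d)$, independently of $V$. Restoring the other terminals adds energy $O(NdV^{1-q})$, as we see by giving them the voltage of $o$.

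Take $\omega$, and then $1/V$, to be sufficiently high powers of $1/N$. By (3), the total energy is

$$E_1+\omega\big(A+B(P(x,b)\pm4\delta)\big).$$

By (1), $u_x$ is nearer to $t$ exactly when $x$ has an orthogonal partner. In either case the relative margin is at least $N^{-C}$. The graph has $O(Nd^2)$ edges and can be constructed in time $N\log^{O(1)}N$. $\square$

For $p=2$, the same problem is solved by one Laplacian system, in nearly linear time [1, 16].

### 3.2 p-resistances Can Follow Any Pattern

The margin above is small because the vertices $u_x$ must be attached weakly. Otherwise, together they would short the ports. We now remove this obstacle.

**DEFINITION 3.3.** A graph *realizes* a matrix $T\in\{0,1\}^{k\times k}$ with *gap* $\varepsilon$ if it has $2k$ distinct vertices $u_a,v_b$ and a threshold $\rho$ such that $R_p(u_a,v_b)\le\rho$ when $T_{ab}=0$, and $R_p(u_a,v_b)\ge(1+\varepsilon)\rho$ when $T_{ab}=1$.

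From now on $k=2^D$ is large, $a,b\in\{0,1\}^D$, and

$$L=\begin{cases}D,&1<p<2,\\ \exp(D^{2/3}),&p>2.\end{cases}$$

#### 3.2.1 Short Programs Can Read Large Tables

The signal $B$ in Lemma 3.1 depends on the length of the program, but not on its number of states. We can therefore store a table in the wiring.

**LEMMA 3.4.** *For each $\gamma$ and $D$ there is a set $\Omega_0$ of size $O(2^{(1+\gamma)D})$ with the following property. For every $T:\{0,1\}^D\to\mathbb F_2$ there is a program on $\Omega_0\times\mathbb F_2$ with*

$$\pi_x(z,e)=(z,e+T(x)).$$

*Its length is at most $D^C$ and does not depend on $T$. It can be constructed in time $|\Omega_0|D^C$.*

PROOF. Put $h=\lceil(2/\gamma)\log_2(4D)\rceil$ and $r=\lceil D/h\rceil$. Let $F$ be a field of characteristic 2 with $2r2^h\le|F|<4r2^h$, and let $F_0\subset F$ be an $\mathbb F_2$-subspace of dimension $h$. Embed $\mathbb F_2^D$ linearly in $F_0^r$. The set $\Omega_0=F^r$ has size at most $2^{(1+\gamma/2)(D+h)}$.

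Extend $T$ to a polynomial $\widetilde T$ on $F^r$ of degree less than $2^h$ in each variable. Its values can be tabulated by interpolating one coordinate at a time. Its total degree is less than $|F|-1$, so $\sum_{\lambda\in F}\widetilde T(x+\lambda z)=0$. If $\chi:F\to\mathbb F_2$ is linear with $\chi(1)=1$, then

$$T(x)=\sum_{\lambda\ne0}\chi\big(\widetilde T(x+\lambda z)\big)\qquad\text{for every }z\in F^r.$$

For each $\lambda\neq0$ the program multiplies $z$ by $\lambda$, adds $x$ to it one bit at a time, and adds $\chi(\widetilde T(z))$ to $e$. It then undoes the changes to $z$. Each step is a permutation, and there are $O(D|F|)$ steps. $\square$

#### 3.2.2 A Current Can Carry Its Own Address

The next lemma lets $2k$ terminals share the ports with a loss much smaller than any power of $k$.

**LEMMA 3.5.** *Let $p\ne2$ and $0<\delta<1/2$, and let $\xi$ be a port pattern for inputs $(a,b)$. There is a network containing the ports and terminals $u_a,v_b$, with $O(kD)$ edges, hop diameter $O(D)$, and conductances in $[(\delta/L)^C,2]$, with the following property. For some $V=O(D)$ and $\sigma_0\in[(\delta/L)^C,1]$, whenever $u_a$ is held at $V$ and $v_b$ at $-V$:*

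*(i) the energy is at most $D^C$ and is independent of $(a,b)$;*

*(ii) each port $j$ has voltage $\sigma_0(\xi_j(a,b)\pm\delta)$.*

*For rational $p$, the network can be constructed in time $k(D\log(1/\delta))^{C}$.*

PROOF. Call a port *right* if it belongs to a bit of $b$, and *left* otherwise. In both constructions below, flipping a bit of $a$ or $b$ and exchanging the corresponding ports $(i,0,\pm)$ and $(i,1,\pm)$ extends to an automorphism. This gives the independence in (i).

**Case $p<2$.** Here $q>2$, so branches carrying no current draw almost none of a small signal.

For each port $j$, take two complete binary trees of depth $D$ rooted at $j$. Identify the leaves of the first with the $u_a$ and those of the second with the $v_b$, according to their binary addresses. All resistances are 1, with two exceptions. For a left port, the edge at $u_a$ has resistance $1-\sigma\xi_j(a)$. For a right port, the edge at $v_b$ has resistance $1+\sigma\xi_j(b)$. Let $V=D$.

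First keep only the tree paths from $u_a$ through each port to $v_b$. Their voltage $f_1$ is linear in resistance along each path, so

$$f_1(j)=\sigma\xi_j/2+O(\sigma^2).$$

At height $i$ on the side of $u_a$ it equals $D-i+O(\sigma)$. Extend $f_1$ by the constant $D-i$ to all subtrees that branch off at this height, and symmetrically on the side of $v_b$. This is consistent at the shared leaves and costs energy $O(D^2\sigma^q)$.

Let $f$ be the true voltage. Its energy on the paths exceeds that of $f_1$ by $O(D^2\sigma^q)$. The drops of $f_1$ there are close to 1. By (2) and Kirchhoff's law for $f_1$, the squared drops of $f-f_1$ on the paths sum to $O(D^2\sigma^q)$. Thus

$$f(j)=\sigma\xi_j/2+O(\sigma^2+D^2\sigma^{q/2}).$$

Since $q/2>1$, we may take $\sigma=(\delta/D)^C$ and $\sigma_0=\sigma/2$.

**Case $p>2$.** Now an edge without a voltage drop acts as a short circuit for small signals. We arrange that links along the desired route have no drop, while links leaving it do.

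*The spine.* Put $K=\lceil D^{2/3}\rceil$ and $V=D+K+1$. Take two complete binary trees of depth $D$, with leaves $u_a$ and $v_b$ respectively. Join their roots by a path of $2K+2$ edges. All resistances are 1.

Call the path from $u_a$ to $v_b$ *active*. The voltage drops by 1 on each of its edges, and every other vertex has the voltage of the nearest active vertex. Until the last step, we regard these spine voltages as prescribed.

*The lanes.* Each left port $j$ has its own *lane*, defined as follows. Right ports have mirror images of it, with $-\xi_j$ in place of $\xi_j$. The parameters $\sigma\ll\omega\ll1$ are chosen below.

For a vertex $z$ of height $i$ in the left tree, let $z^*$ be the spine vertex $2K+1$ steps from $z$ toward the other root. Add a path $z,z^{\rm in},z^{\rm out},z^*$, called a *divider*, with conductances

$$(1+J_i)K^{1-q},\qquad 1,\qquad K^{1-q}.$$

At a leaf $u_{a'}$, the term $J_0$ stands for $\sigma\xi_j(a')$. If $z$ has parent $y$, join $z^{\rm out}$ to $y^{\rm in}$ by a *link* of conductance $\omega$. If $z$ is the root, $z^{\rm out}$ is the port.

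*A reference state.* We define $J_1,\dots,J_D$ together with a function $f^0$ on the lane, temporarily replacing all leaf terms by 0. Let $z_0,\dots,z_D$ be the active vertices of the left tree, and set

$$f^0(z_i^{\rm in})=D+1-i,\qquad f^0(z_i^{\rm out})=D-i.$$

For $i\ge1$, let $z'$ be the inactive child of $z_i$. On the dividers of $z'$ and its descendants, define $f^0$ by Kirchhoff's law. This involves only $J_1,\dots,J_{i-1}$. Choose $J_i$ within $\sigma\omega$ of the current that leaves $z_i^{\rm in}$ through the link to $z'^{\,\rm out}$.

By symmetry, this current is independent of $a$. The voltages defining it depend only on height, so it can be computed by minimizing a convex function of $O(D)$ variables. Every link carries current $O(\omega D)$, since $q<2$. In particular $J_i=O(\omega D)$.

In the state $f^0$, the divider of $z_i$ carries currents $1+J_i,1,1$, and links between active dividers carry none. Kirchhoff's law therefore holds, up to an error $\sigma\omega$ at each $z_i^{\rm in}$.

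The divider of $z'$ has total drop $2K$, and its three currents agree up to $O(\omega D)$. Its last edge thus has drop $2K^2/(2K+1)+O(\omega D^2)$. It follows that

$$f^0(z_i^{\rm in})-f^0(z'^{\,\rm out})=\frac K{2K+1}+O(\omega D^2)\ge\frac14. \tag{4}$$

*The signal.* Restore the leaf terms, let $f$ be the voltage on the lane, and put $g=f-f^0$. Regard each edge to the spine as having its own prescribed endpoint. Multiplying its conductance by $1+O(\sigma)$ has the same effect on its current as moving that endpoint by $O(\sigma D)$. The errors in Kirchhoff's law for $f^0$ can be absorbed in the same way. The comparison principle gives $|g|=O(\sigma D)$ throughout the lane.

We examine the three kinds of edges at the active dividers.

- By (4), the current in a link to an inactive child changes by $O(\omega\sigma D)$.
- The three edges of an active divider respond linearly to $g$, with conductances $(q-1)/K$, $q-1$, $(q-1)/K$, up to current errors $O(\omega\sigma D^C)$. The leaf term injects an additional current $\sigma\xi_j(a)$ at $z_0^{\rm in}$.
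- By Kirchhoff's law at $z_i^{\rm out}$, a link between active dividers carries current $O(\sigma D)$. Its drop is therefore $O((\sigma D/\omega)^{p-1})$. Because $p>2$, this is at most $\omega\sigma$ when $\sigma$ is a sufficiently high power of $\omega/D$.

Merge the ends of each link of the last kind. Up to current errors $O(\omega\sigma D^C)$, the function $g/\sigma$ multiplied by $\sigma(q-1)$ is the voltage of the following linear network. It is a path $0,1,\dots,D+1$ of unit conductances, grounded through conductance $1/K$ at each end and $2/K$ at each interior vertex. Current $\sigma\xi_j(a)$ enters at 0.

Define $\lambda>0$ by $\cosh\lambda=1+1/K$. For a unit source, the exact voltage at vertex $i$ of this path is

$$\frac{\cosh((D+1-i)\lambda)}{\sinh\lambda\,\sinh((D+1)\lambda)}.$$

By the maximum principle, current errors of size $\eta$ at each vertex change the voltages by at most $K\eta$. Since $f^0$ vanishes at the port,

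$$f(j)=\sigma\big(\kappa\,\xi_j(a)+O(\omega D^C)\big),\qquad \kappa=\frac1{(q-1)\sinh\lambda\,\sinh((D+1)\lambda)}.$$

We have $\lambda\le\sqrt{2/K}$, so $\kappa\ge L^{-C}$. Choose $\omega$, and then $\sigma$, to be sufficiently high powers of $\delta/L$. With $\sigma_0=\sigma\kappa$ we obtain $f(j)=\sigma_0(\xi_j\pm\delta/2)$.

*Releasing the spine.* Multiply all lane conductances by a further factor $\omega_1$, and prescribe only $u_a$ and $v_b$. Extend the ideal spine voltage by giving $z^{\rm in}$ and $z^{\rm out}$ the value at $z$. Only dividers and links within $2K+1$ steps of the active path then contribute energy. Their total, before multiplication by $\omega_1$, is at most $4^KD^C\le L^C$.

By the first part of Lemma A.1, the spine voltages move by at most $L^C\omega_1^c$. By comparison, the same holds in the lanes. Taking $\omega_1$ to be a sufficiently high power of $\delta/L$ proves (ii) and the energy bound in (i). $\square$

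#### 3.2.3 Realizing a Pattern

The three lemmas combine to give the main theorem.

**THEOREM 3.6.** *Fix $p\ne2$ and $\gamma\in(0,1)$. Every $T\in\{0,1\}^{k\times k}$ is realized by a graph with $O(k^{2+\gamma})$ edges and resistances in $[k^{-C},k^C]$, with gap*

$$\varepsilon\ge\begin{cases}(\log k)^{-C},&1<p<2,\\ \exp(-C\log^{2/3}k),&p>2.\end{cases}$$

*The threshold $\rho$ does not depend on $T$.*

PROOF. Consider first any program on inputs $(a,b)$ of length $\ell\le D^C$, and any $\delta\in[D^{-C},1/2)$. Take $H$ from Lemma 3.1. Attach $\omega H$ to the network of Lemma 3.5, built with accuracy $c\delta B/\ell$.

By (3), the value of $H^*$ at the unloaded port voltages is $\sigma_0^q(A+B(P(a,b)\pm2\delta))$. Lemma A.1 applies with $\Lambda=L^C$. If $\omega$ is a sufficiently high power of $1/L$, its error term is at most $\delta B\sigma_0^q$. Together with Lemma 3.5(i), this gives

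$$C_p(u_a,v_b)=C_0\big(1+\eta\,(P(a,b)\pm3\delta)\big),\qquad L^{-C}\le\eta\le1. \tag{5}$$

Here $C_0$ and $\eta$ depend only on $p,D,\ell,\delta$. The graph has $O(kD+\ell|\Omega|)$ edges.

Now apply Lemma 3.4, with $\gamma/3$, to the function $1-T_{ab}$ of $2D$ bits. Let $\alpha(z,e)=\beta(z,e)=e$, so that $P(a,b)=1-T_{ab}$. Take $\delta=1/12$ in (5) and use (1). $\square$

A *sketching scheme* assigns a string of $S$ bits to every vertex of a graph. A decoder, which does not see the graph, must estimate $R_p(u,v)$ within a factor $1\pm\varepsilon$ from the strings of $u$ and $v$. Neither step has any limit on its running time.

**COROLLARY 3.7.** *Fix $p\ne2$ and $\gamma\in(0,1)$. On $n$-vertex graphs with polynomially bounded resistances, every sketching scheme needs $S\ge n^{1/2-\gamma}$ for large $n$, at accuracy*

$$\varepsilon=(\log n)^{-C}\quad(p<2),\qquad\qquad \varepsilon=\exp(-C\log^{2/3}n)\quad(p>2).$$

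PROOF. Choose the largest $k=2^D$ for which the graphs of Theorem 3.6 have at most $n$ vertices, and pad them with pendant vertices. The strings of the $2k$ terminals determine $T$. Hence $2kS\ge k^2$. $\square$

In particular, no scheme has $S=\mathrm{poly}(\log n,1/\varepsilon)$. For $p<2$, the dependence on the accuracy is at least $\exp(\varepsilon^{-c})$. The same construction gives a time bound at these accuracies when there are many labels.

**COROLLARY 3.8.** *Fix rational $p\ne2$ and $\gamma\in(0,1)$, and assume SETH. Let $\varepsilon$ be as in Corollary 3.7, with a suitable $C$. No $O(m^{2-\gamma})$ time algorithm finds, for every vertex, a labeled vertex whose $p$-resistance from it is within a factor $1+\varepsilon$ of the smallest.*

PROOF. Index an Orthogonal Vectors instance as $x(a),y(b)$, repeating vectors so that $N=k$. Use states $(z,e_1,e_2,w)\in\Omega_0\times\mathbb F_2^2\times\mathbb Z_{d+1}$, with $\Omega_0$ from Lemma 3.4 for $\gamma/3$. For each coordinate $i$, use that lemma to add $x_i(a)$ to $e_1$ and $y_i(b)$ to $e_2$. Increase $w$ by one if $e_1=e_2=1$, and then restore $e_1,e_2$.

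Let $\alpha$ indicate $e_1=e_2=w=0$, and let $\beta=1-\alpha$. Then $P(a,b)=1$ for orthogonal pairs, and $P(a,b)=1-1/(2d+2)$ for all others.

Build the graph of (5) with $\delta=1/(20d+20)$, and label the vertices $v_b$. It has $O(k^{1+\gamma/2})$ edges and can be constructed in that time. If $x(a)$ has an orthogonal partner, every approximately nearest labeled vertex to $u_a$ is such a partner. Checking the $k$ returned pairs would solve the instance in time $O(k^{2-\gamma^2/2})$. $\square$

### 3.3 The Gap Cannot Be Much Larger

It remains to show that Theorem 3.6 has the right form for $p<2$. We replace each edge by an interval of length $r_e$ and write $\mathcal E(f)=\int|f'|^q$. This changes neither voltages nor resistances.

For disjoint vertex sets $S,Z$, let $R(S,Z)$ be their $p$-resistance after each is shorted. Let $f=f_S^Z$ be the voltage of a unit current from $S$ to $Z$, with $Z$ at 0. Then $f=R(S,Z)$ on $S$ and $\mathcal E(f)=R(S,Z)$. If the probability measure $\mu$ on $S$ records where the current enters, then

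$$\int\varphi(f')g'=\int g\,d\mu\qquad\text{whenever }g|_Z=0. \tag{6}$$

For such $g$, (2) gives

$$\frac{R(S,Z)}p-\Big(\int g\,d\mu-\frac{\mathcal E(g)}q\Big)\ \ge\ c\int(|f'|+|g'|)^{q-2}|f'-g'|^2\ \ge\ 0. \tag{7}$$

If both energies are at most 1 and the left side is at most $\eta$, Hölder's inequality shows that $\|f'-g'\|_q$ and $\|\varphi(f')-\varphi(g')\|_p$ are $O(\eta^c)$.

By (6), the energy of $\min(f_u^v,\theta)$ is $\theta$ for $0\le\theta\le R(u,v)$. The energy of $(f_u^v-\theta)_+$ is then $R(u,v)-\theta$. Substituting these functions into (7) gives

$$R(S,v)\ge\min_Sf_u^v,\qquad R(u,v)\le R(u,S)+\max_Sf_u^v. \tag{8}$$

**THEOREM 3.9.** *Let $T_{ab}=\langle a,b\rangle\bmod2$. For every $1<p<\infty$, a graph of any size that realizes $T$ has gap $\varepsilon=O((\log k)^{-c})$. If $p=2$, then $\varepsilon=O(k^{-1/2})$.*

PROOF. Since $T$ has a zero row and a zero column, all terminals are within $3\rho$ of one another. Scale so that $3\rho=1$. We show that on a large set of rows, most resistances are nearly the sum of a row term and a column term.

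*A set that behaves like one point.* Put $\delta=(\log k)^{-1/2}$, $\kappa=k^{-\delta/2}$ and $s=v_0$. Start with $U=\{u_a\}$. While some $U'\subset U$ has $|U'|\ge\kappa|U|$ and $R(U',s)>R(U,s)+\delta$, replace $U$ by $U'$. There are at most $1/\delta$ replacements, so finally $|U|\ge\sqrt k$.

For any $U'\subset U$ with $|U'|\ge\kappa|U|$, apply (7) to $(U',s)$ with $g=f_U^s$. The unit currents from $U'$ and from $U$ differ by $O(\delta^c)$ in $L^p$. For a function $F$ of energy at most 1, define

$$\overline F=F(s)+\int\varphi\big((f_U^s)'\big)F'.$$

By (6), some weighted average of $F$ over $U'$ is within $\delta'=C\delta^c$ of $\overline F$. This holds for every such $U'$. Hence $|F-\overline F|\le\delta'$ on all but a fraction $2\kappa$ of $U$.

*Additivity.* Fix a column terminal $v$, and let $b_v=\max_{u\in U}\overline{f_u^v}$. Let $S$ consist of $t=\lceil\kappa^{-1/2}\rceil$ independent uniform samples from $U$, and let $u$ be one more sample. With probability $1-o(1)$ we have $u\notin S$. Apply (8) to $u$ and to the maximizer defining $b_v$. With probability $1-o(1)$,

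$$R(u,v)\le R(u,S)+b_v+\delta',\qquad R(S,v)\ge b_v-\delta'. \tag{9}$$

Consider the unit current from $S\cup\{u\}$ to $v$. By exchangeability and Markov's inequality, the share entering at $u$ is at most $t^{-1/2}$ with probability $1-o(1)$. On this event the left side of (7), for $(S\cup\{u\},v)$ and $g=f_S^v$, is at most $t^{-1/2}$.

Thus $f_S^v$ and $f_{S\cup\{u\}}^v$ differ by $O(t^{-c})$ in energy norm. By (6) and Hölder's inequality, they differ by $O(t^{-c})$ at every terminal. The second function is constant on $S\cup\{u\}$, so

$$f_v^S(u)=R(S,v)-f_S^v(u)=O(t^{-c}).$$

Lemma A.2 now gives $R(u,v)\ge R(u,S)+R(S,v)-C/\log t$. Since $\log t\ge c\sqrt{\log k}$, combining this with (9) shows that, with probability $1-o(1)$ uniformly in $v$,

$$R(u,v)=R(u,S)+b_v+O((\log k)^{-c}). \tag{10}$$

*Four terminals.* Choose $S$ as above, and independently choose uniform $u,u'\in U$ and uniform columns $v,v'$. Two distinct nonzero rows of $T$ take each pair of values on a quarter of the columns. So with probability $1/16-o(1)$, the entries at $(u,v),(u',v')$ are 1, those at $(u,v'),(u',v)$ are 0, and (10) holds for all four. Then

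$$2\varepsilon\rho\le R(u,v)+R(u',v')-R(u,v')-R(u',v)=O((\log k)^{-c}).$$

Finally, let $p=2$. Resistances are then squared Euclidean distances [3]. Hence the entries $R(u_a,v_b)-\rho(1+\varepsilon/2)$ are inner products of row and column vectors of norm $O(1)$. The matrix $(-1)^{T_{ab}}$ has operator norm $\sqrt k$, so the sum of its entrywise products with these entries is $O(k^{3/2})$. That sum has absolute value at least $\varepsilon\rho k^2/2$. $\square$

## 4. CONCLUSION

The counterexample of Bridle and Zhu reflects a general obstruction. For $p\ne2$ a network can compute, and its resistances report the result. Under SETH, no algorithm for two labels is polynomially faster than treating the vertices one at a time. Unconditionally, no sketch achieves the guarantees available at $p=2$.

These are worst-case results, and they do not exclude fast methods on random geometric graphs. Two questions remain open. One is the true gap for $p>2$, where Theorems 3.6 and 3.9 do not match. The other is whether the problem with only two labels stays hard at margin $m^{-o(1)}$.

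## APPENDIX

## A. TWO ESTIMATES FOR p-ELECTRIC NETWORKS

The first estimate describes a weak load.

**LEMMA A.1.** *Let $G$ have two vertices held at fixed values, with voltage $f_1$ and energy $E_1$. Let $H$ share a vertex set $Q$ with $G$, and let $\Lambda\ge2$. Suppose that $H^*(f_1|_Q)\le\Lambda$. Suppose also that any two vertices of $Q$ are joined in $G$ by a path of at most $\Lambda$ edges, each with conductance at least $1/\Lambda$ and drop at most $\Lambda$ under $f_1$.*

*For $0<\omega\le1$, let $f$ be the voltage in $G+\omega H$. Then $f-f_1$ varies by at most $\Lambda^C\omega^c$ over $Q$. If in addition $H$ has total conductance at most $\Lambda$, the energy of $f$ is*

$$E_1+\omega\big(H^*(f_1|_Q)\pm\Lambda^C\omega^c\big).$$

PROOF. Extending $f_1$ shows that the energy is at most $E_1+\omega H^*(f_1|_Q)$. So the energy of $f$ on $G$ exceeds $E_1$ by at most $\omega\Lambda$. Let $y_e$ and $z_e$ be the drops of $f_1$ and $f-f_1$. Kirchhoff's law for $f_1$ and (2) give

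$$\sum_{e\in G}w_e(|y_e|+|z_e|)^{q-2}z_e^2\le C\omega\Lambda.$$

On each edge of the specified paths, it follows that $|z_e|\le\Lambda^C\omega^c$. Summing along a path proves the first claim.

The energy of $f$ is at least $E_1+\omega H^*(f|_Q)$. After subtracting constants from $f$ and $f_1$, the second claim follows from (3). $\square$

The second estimate is an approximate series law, in the notation of Section 3.3.

**LEMMA A.2.** *Let $u,v\notin S$ be distinct, with $R(u,S)\le1$ and $R(S,v)\le1$. If $f_v^S(u)\le\tau<1/2$ with $\tau>0$, then*

$$R(u,v)\ge R(u,S)+R(S,v)-\frac C{\log(1/\tau)}.$$

PROOF. If $R(S,v)\le\sqrt\tau$, use the triangle inequality in the graph with $S$ shorted. Otherwise put $h=f_v^S$ and $F=f_u^S$. Apply (6) for $h$ to the nonnegative function $F^q(h+\tau)^{1-q}$. This gives

$$(q-1)\int\frac{F^q|h'|^q}{(h+\tau)^q}\le q\int\frac{F^{q-1}|h'|^{q-1}}{(h+\tau)^{q-1}}\,|F'|.$$

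By Hölder's inequality, $\|Fh'/(h+\tau)\|_q\le p\|F'\|_q\le p$.

Let $\psi$ equal 1 where $h\le\tau$, equal 0 where $h\ge\sqrt\tau$, and be linear in $\log h$ in between. Then $\|F\psi'\|_q\le4p/\log(1/\tau)$. Consider

$$g=\big(R(S,v)-\max(h,\sqrt\tau)\big)+\psi F.$$

We have $g(v)=0$ and $g(u)=R(S,v)+R(u,S)-\sqrt\tau$. The derivatives of the two summands have disjoint supports, so

$$\mathcal E(g)\le R(S,v)+R(u,S)+\frac C{\log(1/\tau)}.$$

Substituting $g$ into (7) for the pair $(u,v)$ completes the proof. $\square$
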